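# Two-Server Oblivious Shuffling with Constant Overhead for Long Records

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Three servers can shuffle $n$ secret-shared records of $\ell\ge\log n$ bits with $O(n\ell)$ bits of communication. For two servers that rely on oblivious transfer (OT) alone, the best known method evaluates a switching network and uses $\Theta(n\ell\log n)$ bit OTs. We show that the logarithmic factor is not inherent. We give a two-server shuffle, perfectly secure against a semi-honest server, that uses $O(n\ell(1+\log n/\log\log\ell))$ bit OTs and bits of communication. This is $o(n\ell\log n)$ whenever $n$ and $\ell$ both grow. It is optimal up to a constant factor when $\ell\ge 2^{n^{\gamma}}$ for a fixed $\gamma>0$. More generally, for every finite family of linear maps, we determine within a factor of 4 the amortized cost of applying one secret member of the family to many vectors. We also prove that records have to be split. If each record is one element of an arbitrarily large field, perfectly secure protocols in which the data holder acts linearly over that field need $\Omega(n\log n/\log\log n)$ oblivious linear evaluations. The savings are asymptotic and do not appear at practical record lengths.

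## 1 INTRODUCTION

**Oblivious Shuffling.** An oblivious shuffle reorders a secret-shared list by a random permutation that no server knows. Once the list is shuffled, parts of each record can be opened without showing where the record came from. Anderson *et al.* [1] build a private measurement system on this idea. Their servers add dummy reports, shuffle, and open one attribute at a time. Shuffles also underlie secure set intersection [14], database joins [19] and private function evaluation [20].

**The Price of Removing the Third Server.** In [1], two servers receive the reports and generate the noise. A third server joins for the shuffle, because it makes the cost linear where the two-party alternatives are linearithmic. A third non-colluding operator is a substantial trust assumption, so one would like to know whether this gap is real.

Computational assumptions can close it [9, 21]. The three-server shuffle, however, needs no such assumption. Its natural two-server counterpart is a protocol that is unconditionally secure given OT. In that model the standard solution [14, 20] sends every bit of every record through $\Theta(\log n)$ secret switches. We know of no earlier protocol in this model with $o(n\ell\log n)$ bit OTs, for any record length.

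Counting shows that a network of binary switches needs $\log n!$ of them. It does not show that each of these $\log n!$ secret bits must be multiplied into a whole record. In this work we prove that it need not be. For long records, four OTs per bit are enough to apply any secret permutation, however large $n$ is.

### 1.1 Our Model

*1.1.1 Parties and trust assumptions.* There are two servers, $\mathcal S_1$ and $\mathcal S_2$. Either one may be semi-honest and computationally unbounded. Their only setup is a supply of independent random *oblivious linear evaluation* (OLE) correlations over a finite field $\mathbb F$ of size $q$. For $q=2$ these are random bit OTs. Correctness and privacy are perfect in all our upper and lower bounds.

*1.1.2 Tasks.* In **Permute+Share** [9], $\mathcal S_1$ holds a permutation $\pi$ and $\mathcal S_2$ holds records $x_1,\dots,x_n\in\mathbb F^\ell$. They obtain additive shares of $x_{\pi(1)},\dots,x_{\pi(n)}$. In a **shuffle**, the records start out shared and the permutation is uniform and hidden from both servers.

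More generally, $\mathcal S_1$ holds a matrix $M$ from a public family $\mathcal M\subseteq\mathbb F^{b\times a}$, $\mathcal S_2$ holds $x\in\mathbb F^{a\times\ell}$, and they obtain shares of $Mx$.

*1.1.3 Cost.* We count correlations and communication. We write $\mathsf{Cost}(\mathcal M,\ell)$ for the smallest number of correlations used by any secure protocol for the general task.

### 1.2 Our Results

*1.2.1 Shuffling.* Our main result is the following.

**Theorem 1.** *Let $n\ge2$ and $\ell\ge16$. Permute+Share and shuffling of $n$ records of $\ell$ bits have two-server protocols, perfectly secure against a semi-honest server, that use*
$$O\Big(n\ell\Big(1+\frac{\log n}{\log\log\ell}\Big)\Big)$$
*bit OTs and bits of communication. If $2^{n^2}$ divides $\ell$, then $4n\ell$ bit OTs suffice for Permute+Share and $8n\ell$ for a shuffle. Permute+Share takes two messages.*

The same saving carries over to evaluating one secret circuit on many inputs (Section 4.5). In the limit, hiding the circuit costs a constant factor, whereas universal circuits [25] and switching networks [20] cost a logarithmic one.

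| Protocol | Servers | Relies on | Communication (bits) |
|---|---|---|---|
| Resharing [1, 17, 19] | 3 | honest majority | $O(n\ell+n\log n)$ |
| Peceny *et al.* [21] | 2 | OT and specific pseudorandom functions | $O(n\ell)$, for $\ell$ at least the security parameter |
| Switching network [14, 20] | 2 | OT only | $\Theta(n\ell\log n)$ |
| Theorem 1 | 2 | OT only | $O(n\ell(1+\log n/\log\log\ell))$ |
| Theorem 1, $\ell\ge2^{n^\gamma}$, $0<\gamma\le 1$ | 2 | OT only | $O(n\ell/\gamma)$ |

Table 1: Shuffling $n$ records of $\ell$ bits with semi-honest security.

*1.2.2 Arbitrary secret linear maps.* For a family $\mathcal M$, define
$$r_{\rm in}=a-\dim\bigcap_{M,M'\in\mathcal M}\ker(M-M'),\qquad r_{\rm out}=\dim\sum_{M,M'\in\mathcal M}\operatorname{im}(M-M'),$$
and let $r=\max(r_{\rm in},r_{\rm out})$. These count the input and output dimensions on which the choice of $M$ matters.

**Theorem 2.** *For every nonempty family $\mathcal M\subseteq\mathbb F^{b\times a}$, with perfect semi-honest security:*

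1. *$\mathsf{Cost}(\mathcal M,\ell)\ge\max(r\ell,\ \log_q|\mathcal M|)$ for all $\ell\ge1$.*
2. *$\mathsf{Cost}(\mathcal M,\ell)\le4r\ell$ if $2^{|\mathcal M|}$ divides $\ell$.*
3. *$\mathsf{Cost}(\mathcal M,\ell)\le\big(2+\frac{r^2}{q-1}\big)r\ell$ if $\binom{r^2+q-2}{r^2}$ divides $\ell$.*

Thus, as $\ell\to\infty$, even a dense secret $n\times n$ matrix costs $\Theta(n)$ correlations per vector. For permutations $r=n-1$, so Permute+Share needs $\max((n-1)\ell,\log n!)$ bit OTs. Together with Theorem 1 this gives a dichotomy. As $n\to\infty$, switching networks are optimal for Permute+Share up to a constant factor if $\ell$ is bounded, and they are not if $\ell\to\infty$.

*1.2.3 Records have to be split.* One might hope to treat a long record as a single element of a large field and permute with $O(n)$ OLEs over that field. We rule this out for *linear* protocols. In these, $\mathcal S_2$ applies only affine functions over $\mathbb F$, while $\mathcal S_1$ and the number of rounds are unrestricted (Section 2.2).

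**Theorem 3.** *Over any finite field $\mathbb F$, a perfectly secure linear protocol for Permute+Share on $n\ge2$ records in $\mathbb F^\ell$ uses at least*
$$\frac{\log n!}{\log\big(2+\lceil(\log n)/\ell\rceil\big)}$$
*OLEs over $\mathbb F$. For $\ell=1$ this is $\Omega(n\log n/\log\log n)$, regardless of the size of $\mathbb F$.*

*1.2.4 Limitations.* The linear bound needs exponentially long records. For $\ell=n$ we save a factor of order $\log\log n$, and for $\ell=\Theta(\log n)$ only a factor of order $\log\log\log n$. We do not determine the true cost in these ranges. We also do not reduce local computation or treat malicious servers. At the report lengths used in [1], a switching network is cheaper than our protocol.

### 1.3 Our Techniques

Public linear operations on shares are free. The only costly step is to multiply a shared value by a scalar known to $\mathcal S_1$. We describe the ideas over $\mathbb F_2$. Let $c_{ij}=1$ if $\pi(j)=i$ and $c_{ij}=0$ otherwise, so that output $j$ is $\sum_ic_{ij}x_i$.

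*1.3.1 Strawman 1: One product per pair.* Computing every $c_{ij}x_i$ lets each record reach each output in one step. It takes $n^2\ell$ products, and almost all of them only erase a term.

*1.3.2 Strawman 2: Switches.* A switch uses one product per bit and wastes none. But it offers a record only two destinations, so $\log n$ layers are needed.

*1.3.3 Strawman 3: One product at each end.* Suppose that $c_{ij}=\varphi_i+\psi_j$ for some bits $\varphi_i,\psi_j$. Then output $j$ equals $\sum_i\varphi_ix_i+\psi_j\sum_ix_i$. This connects all pairs with only $2n\ell$ products. Unfortunately, such a matrix has rank at most two.

*1.3.4 Final solution: Let the bits depend on the position.* Index the bits of a record by the points $g$ of a cube that has one direction $e_{ij}$ for every pair $(i,j)$. Put $\varphi(g)=\sum_{i,j}c_{ij}g_{ij}$. Then $c_{ij}=\varphi(g\oplus e_{ij})+\varphi(g)$ for every $g$. This is the decomposition that Strawman 3 lacked, provided that output $j$ reads record $i$ at the neighboring position $g\oplus e_{ij}$:
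$$\sum_i\varphi(g\oplus e_{ij})\,x_i(g\oplus e_{ij})+\varphi(g)\sum_ix_i(g\oplus e_{ij})=x_{\pi(j)}(g\oplus e_{\pi(j),j}).$$
The first sum uses one product per input bit, and these products serve all outputs. The second term uses one product per output bit. Each record arrives at the right place, with its bits reflected along a secret direction. A second use of the same identity undoes the reflection.

For shorter records, we use this construction as a switch with about $\sqrt{\log\ell}$ ports inside a larger network.

### 1.4 Related Work

*Shuffles.* Huang, Evans and Katz [14] and Mohassel and Sadeghian [20] evaluate the networks of Beneš and Waksman [7, 26] securely. Chase, Ghosh and Poburinnaya [9] use large switches inside such a network to lower the cost for long records. We reuse their outer structure. Their large switches need a pseudorandom generator, and ours are unconditionally secure. Peceny *et al.* [21] reach $O(n\ell)$ bit OTs using pseudorandom functions. With an honest majority, linear communication is classical [17]. See [12] for recent work with many parties.

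*Amortization.* Cutting a long message into exponentially many pieces so that unwanted terms cancel is a known idea. It appears in interference alignment [8], in zigzag codes [24], and in constant-rate conditional disclosure of secrets [2, 3]. The last of these is the closest cryptographic precedent. Applied directly to a permutation, it treats each of the $n^2$ pairs as a separate secret. The identity $c_{ij}=\varphi(g\oplus e_{ij})+\varphi(g)$ is the two-query decoding of the Hadamard code, as used in private information retrieval [10].

Fast rectangular matrix multiplication [18] applies a secret matrix to very many vectors with overhead $n^{o(1)}$. That bound does not beat a switching network.

*Lower bounds.* Part 1 of Theorem 2 follows standard arguments for OT reductions [6, 11, 27], and we prove it for completeness. Theorem 3 is in the spirit of Strassen's degree bound [23]. That bound does not apply directly, since $\mathcal S_1$ may preprocess $\pi$ for free. Our last step is a dimension count of the kind used in [22]. Conditional lower bounds for sorting circuits [4] count all gates, so they do not conflict with our count of products.

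## 2 PRELIMINARIES

### 2.1 Notation

Logarithms are in base 2 unless marked, and $[n]=\{1,\dots,n\}$. Records are the rows of a matrix $x$. The permutation matrix of $\pi$ satisfies $(P_\pi x)_j=x_{\pi(j)}$. For $g\in\{0,1\}^K$, the point $g\oplus e_k$ is $g$ with bit $k$ flipped.

### 2.2 Correlations and Security

An OLE correlation samples $u,\alpha,\beta\in\mathbb F$ uniformly. It gives $(u,v)$ with $v=\alpha u+\beta$ to $\mathcal S_1$, and $(\alpha,\beta)$ to $\mathcal S_2$. Since $-\beta=u\alpha+(-v)$, the same correlation can be used with the roles exchanged.

A protocol uses a fixed number $m$ of independent correlations, private coins, and finitely many messages. The *view* of a server consists of its input, its coins, its half of the correlations and the transcript. A protocol for $\mathcal M$ is *secure* if:

1. the outputs always satisfy $y_1+y_2=Mx$;
2. the distribution of the view of $\mathcal S_1$ does not depend on $x$;
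3. the distribution of the view of $\mathcal S_2$ does not depend on $M$.

The usual functionality returns *uniform* shares of $Mx$. Any perfect realization of it satisfies these three conditions. Conversely, let $\mathcal S_2$ finish a secure protocol by sending a fresh uniform matrix, which one server adds to its share and the other subtracts. This realizes the functionality. A simulator runs the protocol with an arbitrary input for the other server, and then chooses the final matrix to match the prescribed output share.

A protocol is *linear* if two conditions hold. First, the coins of $\mathcal S_2$ are a uniform vector over $\mathbb F$. Second, every message and the output of $\mathcal S_2$ are affine functions over $\mathbb F$ of its input, its coins and its half of the correlations. The coefficients may depend arbitrarily on the transcript so far. Switching networks and the protocols of Section 3.1 are linear.

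### 2.3 Layered Permutations

We use the Slepian–Duguid theorem in its iterated form; see [7].

**Fact 4.** *Every permutation of $[T_1]\times\dots\times[T_h]$ is a product of $2h-1$ permutations, of which the $k$-th changes only coordinate $\min(k,2h-k)$. The factors can be found in polynomial time.*

Each factor therefore permutes separately inside public blocks of size at most $\max_iT_i$.

## 3 SUBROUTINES

A *secret-coefficient circuit* has public wiring and two kinds of gates. Linear gates compute public linear combinations. Product gate $s$ multiplies its input by a scalar $d_s$, which $\mathcal S_1$ computes from $M$ in any way it likes. Section 3.1 turns such circuits into protocols. Sections 3.2 and 3.3 construct circuits with few product gates.

### 3.1 Evaluating a Circuit

The following is the standard evaluation on shares with precomputed correlations [5, 13].

> **Protocol $\Pi_{\sf Eval}$**
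>
> **Input.** A circuit with $m$ product gates in topological order. $\mathcal S_1$ holds $d_1,\dots,d_m$ and $\mathcal S_2$ holds $x$. The initial shares are $0$ and $x$.
>
> 1. $\mathcal S_1$ sends $\delta_s=d_s-u_s$ for all $s\in[m]$.
> 2. $\mathcal S_2$ evaluates the circuit on its shares. At product gate $s$ with input share $w_2$, it records $\mu_s=w_2-\alpha_s$ and takes $\delta_s\alpha_s-\beta_s$ as its output share. It then sends all the $\mu_s$.
> 3. $\mathcal S_1$ evaluates the circuit on its shares. At product gate $s$ with input share $w_1$, it takes $d_s(w_1+\mu_s)+v_s$ as its output share.
>
> **Output.** Each server outputs its shares of the output wires.

**Lemma 5.** *If the circuit computes $x\mapsto Mx$, then $\Pi_{\sf Eval}$ is secure. It uses $m$ correlations and two messages of $m$ field elements each.*

The proof is in Appendix A.1.

### 3.2 Selecting Reflections

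Fix $K$ and view a record of length $2^K$ as a function $s:\{0,1\}^K\to\mathbb F$. For a secret vector $c\in\mathbb F^K$, let $\varphi(g)=\sum_kc_kg_k$. Define three operators on records:
$$(R_ks)(g)=s(g\oplus e_k),\qquad(D_ks)(g)=(1-2g_k)\,s(g\oplus e_k),\qquad(\Phi s)(g)=\varphi(g)\,s(g).$$
The operators $R_k$ and $D_k$ are public, and $R_k^2$ is the identity. The operator $\Phi$ takes $2^K$ product gates. On a list of records, each operator acts record by record. It therefore commutes with any matrix that acts on the record index.

**Lemma 6.** *Let $E_1,\dots,E_K\in\mathbb F^{b\times a}$ be public. The map $x\mapsto\sum_kc_kE_kR_kx$ on $a$ records of length $2^K$ has a secret-coefficient circuit with $(a+b)2^K$ product gates.*

Proof. We have $\varphi(g\oplus e_k)-\varphi(g)=c_k(1-2g_k)$ and $(1-2g_k)^2=1$. Hence
$$(D_k\Phi s-\Phi D_ks)(g)=(1-2g_k)\big(\varphi(g\oplus e_k)-\varphi(g)\big)s(g\oplus e_k)=c_k(R_ks)(g).$$
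Let $H=\sum_kE_kD_k$, which is a public linear map. Since $\Phi$ commutes with each $E_k$,
$$H\Phi x-\Phi Hx=\sum_kE_k(D_k\Phi-\Phi D_k)x=\sum_kc_kE_kR_kx.$$
The left side applies $\Phi$ to the $a$ records of $x$ and to the $b$ records of $Hx$. Everything else in it is public. □

The number of products per position is $a+b$, however large $K$ is.

### 3.3 A Variant for Large Fields

Over a large field, derivatives can replace reflections, and then nothing has to be undone.

**Lemma 7.** *Let $E_1,\dots,E_K\in\mathbb F^{b\times a}$ be public, let $0\le d\le q-2$, and let $\ell_0=\binom{K+d}{K}$. The map $x\mapsto(\sum_kc_kE_k)x$ on $a$ records of length $\ell_0$ has a secret-coefficient circuit with $\big(a+b+\frac{aK}{d+1}\big)\ell_0$ product gates.*

Proof. View a record as a polynomial of total degree at most $d$ in $z_1,\dots,z_K$. Let $\varphi=\sum_kc_kz_k$ and $H=\sum_kE_k\,\partial/\partial z_k$. The Leibniz rule gives
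$$H(\varphi x)-\varphi\,Hx=\sum_kc_kE_kx.$$
We compute the polynomial products by evaluation, multiplication and interpolation.

For $D\le q-1$, choose distinct $\xi_0,\dots,\xi_D\in\mathbb F$. A polynomial of total degree at most $D$ is determined by its values at the $\binom{K+D}{K}$ points $(\xi_{i_1},\dots,\xi_{i_K})$ with $\sum_ki_k\le D$. Indeed, the Newton basis $\prod_k\prod_{t<i_k}(z_k-\xi_t)$ has a triangular evaluation matrix on these points, with nonzero diagonal.

The $a$ entries of $\varphi x$ have degree at most $d+1$, and the $b$ entries of $\varphi Hx$ have degree at most $d$. So we use $a\binom{K+d+1}{K}+b\binom{K+d}{K}$ products, which is the stated number. □

*Remark.* The scalars here are linear in $c$, and the proof also works over $\mathbb C$. With $K=n^2$ and $d\to\infty$, it shows that multiplying an $n\times n$ matrix by an $n\times\ell$ matrix has tensor rank at most $(2n+o(1))\ell$, for fixed $n$ and $\ell\to\infty$. This nearly matches the lower bound $(2n-1)\ell$ of Landsberg and Ottaviani [16].

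## 4 RECORD SHUFFLING

### 4.1 Permuting One Block

Consider $T$ records of length $2^{T^2}$. Index the $K=T^2$ directions by pairs $(i,j)\in[T]^2$.

> **Circuit $\mathsf{Block}_T$**
>
> **Secret.** $c_{ij}=1$ if $\pi(j)=i$, and $c_{ij}=0$ otherwise.
>
> 1. **(Route)** Compute $x'_j=\sum_ic_{ij}R_{ij}x_i$ for all $j$. This is Lemma 6, where $E_{ij}$ has a single 1, in row $j$ and column $i$.
> 2. **(Restore)** Compute $y_j=\sum_ic_{ij}R_{ij}x'_j$ for all $j$. This is Lemma 6, where $E_{ij}$ has a single 1, in row $j$ and column $j$.
>
> **Output.** $y_1,\dots,y_T$.

**Lemma 8.** *If $2^{T^2}$ divides $\ell$, then a secret permutation of $T$ records of length $\ell$ has a secret-coefficient circuit with $4T\ell$ product gates.*

Proof. In both sums, only the term $i=\pi(j)$ survives. Hence $y_j=R_{\pi(j),j}^2x_{\pi(j)}=x_{\pi(j)}$. Each step takes $2T\cdot2^{T^2}$ products. Longer records are cut into segments of length $2^{T^2}$, and the circuit is applied to each segment. □

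*4.1.1 Example.* Over $\mathbb F_2$, consider position $g$ of output $j$ in the Route step, as displayed in Section 1.3.4. Among the neighbors $g\oplus e_{ij}$, the value of $\varphi$ differs from $\varphi(g)$ only for $i=\pi(j)$. If $\varphi(g)=0$, the first sum contains only the wanted bit and the second term vanishes. If $\varphi(g)=1$, the first sum contains every bit except the wanted one, and the second term contains all of them. In both cases the wanted bit remains.

### 4.2 Layered Permutation

Let $\ell\ge16$, and set $t=\lfloor\frac12\log\log\ell\rfloor$ and $T=2^t$. Then $t\ge1$, $t\ge\frac14\log\log\ell$ and $2^{T^2}\le\ell$.

> **Circuit $\mathsf{Layered}$**
>
> 1. Add zero records until their number is a power of two $n'<2n$, and extend $\pi$ by fixed points. Pad the records to a length $\ell'\le2\ell$ divisible by $2^{T^2}$.
> 2. Let $h=\lceil(\log n')/t\rceil$. Write $n'=T_1\cdots T_h$, where each $T_i$ is a power of two and $T_i\le T$.
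> 3. Factor $\pi$ by Fact 4. Apply the circuit of Lemma 8 to every block of every factor.
> 4. Discard the padding.

The blocks do not depend on $\pi$, so the wiring is public. Each $2^{T_i^2}$ divides $\ell'$, so each factor takes $4n'\ell'$ products. The total is
$$4(2h-1)n'\ell'=O\Big(n\ell\Big(1+\frac{\log n}{\log\log\ell}\Big)\Big).\tag{1}$$
Every output of $H$ is a sum of at most $T$ terms. Evaluating the circuit therefore takes $O(\sqrt{\log\ell})$ field operations per product.

### 4.3 The Shuffle

Proof of Theorem 1. For Permute+Share, apply Lemma 5 over $\mathbb F_2$ to $\mathsf{Layered}$. Append the $n\ell$ bits that refresh the shares to the second message. The cost is given by (1). If $2^{n^2}$ divides $\ell$, use Lemma 8 with $T=n$ instead, at a cost of $4n\ell$ OTs.

For a shuffle we make two calls, as in [9]. First $\mathcal S_1$ samples a uniform permutation. The servers run Permute+Share on the share of $\mathcal S_2$, and $\mathcal S_1$ adds its own permuted share to its output. They then repeat this with the roles exchanged.

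In the hybrid model, each server sees only its own input, its own permutation and uniform shares. The other server's permutation is uniform and independent of this view, and hence so is the composed permutation. Sequential composition gives perfect security. □

### 4.4 Arbitrary Linear Maps

Proof of Theorem 2, parts 2 and 3. Fix $M_0\in\mathcal M$. Every difference $M-M_0$ vanishes on the common kernel and maps into the sum of the images. So
$$M=M_0+L\widetilde MV,$$
where $L$ and $V$ are public and $\widetilde M\in\mathbb F^{r_{\rm out}\times r_{\rm in}}$. By Lemma 5 it suffices to give a circuit for $\widetilde M$.

For part 2, list the reduced matrices as $\widetilde M_1,\dots,\widetilde M_K$ with $K=|\mathcal M|$. If the secret is $\widetilde M_k$, let $c$ be the $k$-th unit vector. Lemma 6 with $E_i=\widetilde M_i$ computes $R_k\widetilde M_kx$. Lemma 6 with every $E_i$ equal to the identity then applies $R_k$ again and leaves $\widetilde M_kx$. Together they take $r_{\rm in}+3r_{\rm out}\le4r$ products per position.

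For part 3, pad $\widetilde M$ to size $r\times r$. Apply Lemma 7 with $d=q-2$, taking the $r^2$ matrix units as the $E_k$.

In both parts, longer records are handled segment by segment. □

### 4.5 Evaluating a Secret Circuit

**Corollary 9.** *Let $\mathcal S_1$ hold a circuit of two-input NAND gates. Its numbers of inputs, gates and outputs are public and add up to $N$. Let the servers hold shares of $\ell\ge16$ inputs to it. They can compute shares of all outputs with $O(N\ell(1+\log N/\log\log\ell))$ bit OTs and bits of communication. The view of each semi-honest server is independent of the other server's input.*

We use the reduction of [20] with our permutation circuit in place of a switching network. The details are in Appendix A.2.

## 5 LOWER BOUNDS

Part 1 of Theorem 2 and Theorem 3 are proved in Appendix B. We draw two consequences here.

### 5.1 Optimality of the Shuffle for Long Records

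A shuffle of $(\ell+\lceil\log n\rceil)$-bit records gives Permute+Share on $\ell$-bit records with no further OTs. Server $\mathcal S_2$ attaches an index to each record, and the records are shuffled by a hidden permutation $\sigma$. Then $\mathcal S_2$ sends its shares of the indices, so that $\mathcal S_1$ learns $\sigma$. Server $\mathcal S_1$ announces $\sigma^{-1}\circ\pi$, which is uniform given the view of $\mathcal S_2$. Both apply it to their shares.

By Theorem 2, a shuffle of $\ell$-bit records therefore needs $(n-1)(\ell-\lceil\log n\rceil)$ bit OTs. Theorem 1 matches this up to a constant factor when $\ell\ge2^{n^\gamma}$ for a fixed $\gamma>0$.

### 5.2 Linearity over the Full Field Is a Real Restriction

Let $L=2^{n^2}$. Let $\mathbb K$ be a finite field with at least $L$ elements, and let $\mathbb F$ be its extension of degree $2L$. By Theorem 3, permuting $n$ elements of $\mathbb F$ with a linear protocol takes $\Omega(n\log n/\log\log n)$ OLEs over $\mathbb F$.

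Yet $8n$ such OLEs suffice if we allow maps that are linear only over $\mathbb K$. View an element of $\mathbb F$ as a record in $\mathbb K^{2L}$. The circuit of Lemma 8 consists of four batches of $2nL$ parallel products over $\mathbb K$. One product over $\mathbb F$ performs $L$ of them: interpolate both factors by polynomials of degree less than $L$, multiply, and evaluate. No reduction occurs, since the product has degree less than $2L$. The proof of Lemma 5 only needs the free gates to be additive, so it still applies.

## 6 CONCLUSIONS

Two semi-honest servers with OT alone can shuffle sufficiently long records at a constant cost per bit. The same holds for applying any secret linear map. The logarithmic overhead that motivates the third server in [1] is therefore not inherent in the communication of two-party shuffling. It is nearly unavoidable for linear protocols that keep each record in one piece.

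The main open question is whether $O(n\ell+n\log n)$ OTs suffice for records of polynomial or logarithmic length. For linear protocols, Theorem 3 shows that constant overhead needs $\Omega(\log n)$ pieces per record, while Theorem 1 uses $2^{n^\gamma}$. Our construction rests on a two-query locally decodable code, and such codes have exponential length [15]. We therefore expect that closing the gap needs a further idea.

## A ANALYSIS OF SECURITY

### A.1 Proof of Lemma 5

*Correctness.* The output shares of product gate $s$ add up to
$$d_s(w_1+w_2-\alpha_s)+(\alpha_su_s+\beta_s)+(d_s-u_s)\alpha_s-\beta_s=d_s(w_1+w_2).$$

*Privacy against $\mathcal S_2$.* Given $(\alpha,\beta)$, the vector $u$ is uniform. Hence $\delta$ is uniform, whatever $M$ is.

*Privacy against $\mathcal S_1$.* Fix $M$ and $(u,v)$. Then $\alpha$ is uniform and $\beta_s=v_s-\alpha_su_s$. So the output share of $\mathcal S_2$ at gate $s$ is $d_s\alpha_s-v_s$. Its input share at gate $s$ is therefore a function of $x$ and $\alpha_1,\dots,\alpha_{s-1}$. For every $x$, the map $\alpha\mapsto\mu$ is triangular and bijective. Hence $\mu$ is uniform. □

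### A.2 Proof of Corollary 9

*Arbitrary maps.* For any secret $\rho:[n]\to[n]$, the map $x\mapsto(x_{\rho(j)})_j$ costs two permutations and $n\ell$ further products. Order the outputs so that equal values of $\rho$ form runs. The first permutation moves each needed record to the start of its run, giving a list $x'$. Next set $y_1=x'_1$ and $y_p=x'_p+d_p(y_{p-1}-x'_p)$, where $d_p=0$ at the start of a run and $d_p=1$ elsewhere. The second permutation restores the order of the outputs.

*The protocol.* Call the inputs and gates *sources*, and number them in topological order. Call the gate inputs and circuit outputs *slots*. The secret wiring maps each slot $j$ to a source $\rho(j)$. Pad both sets to size $2N$.

Server $\mathcal S_2$ samples a uniform mask $a_i\in\mathbb F_2^\ell$ for each source. The servers compute shares of all $a_{\rho(j)}$, at the cost given by (1). They then process the sources in order.

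Once they share the value $w_i\in\mathbb F_2^\ell$ of source $i$, $\mathcal S_2$ sends its share minus $a_i$. Now $\mathcal S_1$ knows $w_i-a_i$ and adds it to its share of every slot $j$ with $\rho(j)=i$. A NAND of two shared bits has two cross terms. Each is computed by $\Pi_{\sf Eval}$ with one OT. These steps cost $O(N\ell)$ in total.

*Privacy.* Every message to $\mathcal S_2$ is masked by a fresh $u_s$. For $\mathcal S_1$, condition on its view of the first phase. By Lemma 5 the masks $a_i$ are still uniform. The share of $\mathcal S_2$ in slot $j$ is now $a_{\rho(j)}$ plus a constant, so a gate involves only the masks of earlier sources. Each later message is thus masked by an $a_i$ or an $\alpha_s$ on which no earlier message of this phase depends. These messages are jointly uniform. □

## B PROOFS OF THE LOWER BOUNDS

### B.1 Partners

Fix a secure protocol with $m$ correlations. A *state* $A$ of $\mathcal S_1$ consists of its input, its coins and $(u,v)$. A state $B$ of $\mathcal S_2$ consists of its input, its coins and $(\alpha,\beta)$.

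Fix a transcript $\tau$ that occurs with positive probability. Let $\mathcal A_\tau$ and $\mathcal B_\tau$ be the sets of states whose messages agree with $\tau$ when the incoming messages are taken from $\tau$. Call $A\in\mathcal A_\tau$ and $B\in\mathcal B_\tau$ *partners* if $v_s=\alpha_su_s+\beta_s$ for all $s$. Partners are exactly the pairs of states that can occur together with $\tau$. Security gives two properties.

- **(C)** Partners with inputs $M$ and $x$ satisfy $y_1(A)+y_2(B)=Mx$.
- **(P)** A state that has a partner has one with each possible input of the other server.

Fix partners $A^*$ and $B^*$.

### B.2 Proof of Theorem 2, Part 1

*The bound $q^m\ge|\mathcal M|$.* For each $M$, choose a partner $A_M$ of $B^*$ with input $M$. Suppose that $A_M$ and $A_{M'}$ have the same $u$. Then they have the same $v$, and hence the same partners. By (P) and (C),
$$(M-M')x=y_1(A_M)-y_1(A_{M'})\quad\text{for every }x.$$
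The right side does not depend on $x$, so $M=M'$. Thus $M\mapsto u$ is injective.

*The bound $m\ge r_{\rm in}\ell$.* For each $x$, choose a partner $B_x$ of $A^*$ with input $x$. Suppose that $B_x$ and $B_{x'}$ have the same $\alpha$. Then they have the same $\beta$, and hence the same partners. So $M(x-x')=y_2(B_x)-y_2(B_{x'})$ for every $M$. The columns of $x-x'$ then lie in the common kernel of all differences $M-M'$. Therefore $\alpha$ takes at least $q^{r_{\rm in}\ell}$ values.

*The bound $m\ge r_{\rm out}\ell$.* In this step the transcript is random. The law $\mathcal D_M$ of $(\tau,y_1)$ does not depend on $x$, and the law of $(\tau,y_2)$ does not depend on $M$. Fix $M_0\in\mathcal M$. Since $y_1=Mx-y_2$, the law $\mathcal D_M$ is $\mathcal D_{M_0}$ with $y_1$ shifted by $(M-M_0)x$, for every $x$.

Taking $x=0$ gives $\mathcal D_M=\mathcal D_{M_0}$. So this law is invariant under all the shifts $(M-M_0)x$. They generate a group of size $q^{r_{\rm out}\ell}$, and hence $\mathrm H(y_1\mid\tau)\ge r_{\rm out}\ell\log q$.

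Now run the protocol on $(M_0,0)$. Then $y_1=-y_2$ is determined by $(A,\tau)$ and also by $(B,\tau)$. Therefore
$$\mathrm H(y_1\mid\tau)\le\mathrm I(A;B\mid\tau)\le\mathrm I(A;B)=m\log q.$$
The second inequality holds message by message. Each message is a function of one state and the earlier messages, so conditioning on it cannot increase the mutual information. □

### B.3 Proof of Theorem 3

*Step 1: Reduction to linear algebra.* In a linear protocol, $\mathcal B_\tau$ is an affine space $B^*+W$. Let $X:W\to\mathbb F^{n\times\ell}$ be the projection to the input. Let $Y:W\to\mathbb F^{n\times\ell}$ be the linear part of the output $y_2$. Regard $\alpha_s$ and $\beta_s$ as linear forms on $W$, and put $\lambda_s(z)=z\alpha_s+\beta_s$. None of these objects depends on $\pi$.

For each $\pi$, choose a partner of $B^*$ with input $\pi$, and let $u^\pi$ be its vector $u$. The partners of this state form the affine space $B^*+N_\pi$, where
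$$N_\pi=\bigcap_{s\in[m]}\ker\lambda_s(u^\pi_s)\subseteq W.$$
By (C), $Y=P_\pi X$ on $N_\pi$. By (P), $X$ maps $N_\pi$ onto $\mathbb F^{n\times\ell}$. Both facts survive extension of scalars, so we work over the algebraic closure of $\mathbb F$ from now on.

*Step 2: Removing degeneracies.* For each $\pi$, choose $J(\pi)\subseteq[m]$ that indexes a basis among the forms $\lambda_s(u_s^\pi)$. Fix a set $J$ for which the class $\mathcal P_J=\{\pi:J(\pi)=J\}$ is nonempty. For every $\pi\in\mathcal P_J$, the space $N_\pi\cap\ker X$ has the same dimension,
$$p=\dim W-|J|-n\ell.$$
The field is infinite and $\mathcal P_J$ is finite. So there are forms $\theta_1,\dots,\theta_p$ on $W$ that are independent on each of these spaces. Put
$$N'_\pi=N_\pi\cap\ker\theta_1\cap\dots\cap\ker\theta_p.$$
This space has dimension $n\ell$ and meets $\ker X$ trivially. Hence the coordinates $X_{i,c}$ form a basis of its dual, and $Y_{j,c}=X_{\pi(j),c}$ on it.

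*Step 3: Multilinear tests.* Let $\sigma$ be a permutation and let $Z_1,\dots,Z_\ell\subseteq[n]$. Consider the $n\ell$ forms
$$X_{i,c}\ \ (i\notin Z_c)\qquad\text{and}\qquad Y_{j,c}\ \ (\sigma(j)\in Z_c),\qquad c\in[\ell].\tag{2}$$
On $N'_\pi$ they are independent if and only if $\pi(\sigma^{-1}(Z_c))=Z_c$ for every $c$.

Let $\Delta(z)$ be the determinant, in a fixed basis of $W$, of the forms $\lambda_s(z_s)$ for $s\in J$, the forms $\theta_1,\dots,\theta_p$, and the forms (2). There are exactly $\dim W$ of them. Each variable $z_s$ occurs in one row, so $\Delta$ has degree at most one in each variable.

At $z=u^\pi$ with $\pi\in\mathcal P_J$, the first $|J|+p$ forms are independent and have common kernel $N'_\pi$. Therefore
$$\Delta(u^\pi)\ne0\iff\pi\sigma^{-1}\text{ preserves each of }Z_1,\dots,Z_\ell.$$

*Step 4: Counting.* Choose $\lceil\log n\rceil$ subsets of $[n]$ that separate its points, one for each binary digit. Divide them into $\nu=\lceil(\log n)/\ell\rceil$ lists of length $\ell$, padded with empty sets. For $\sigma\in\mathcal P_J$, let $Q_\sigma$ be the product of the $\nu$ corresponding determinants.

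A permutation that preserves all the separating sets is the identity. So for $\pi,\sigma\in\mathcal P_J$, we have $Q_\sigma(u^\pi)\ne0$ if and only if $\pi=\sigma$. The polynomials $Q_\sigma$ are thus linearly independent. They have degree at most $\nu$ in each of $|J|$ variables, so $|\mathcal P_J|\le(\nu+1)^{|J|}$. Summing over $J$ gives
$$n!\le\sum_{J\subseteq[m]}(\nu+1)^{|J|}=(\nu+2)^m.$$
Taking logarithms proves the theorem. □
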